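# The Minimum Up/Down Time Polytope on Recombining Scenario Trees: A Sharp Threshold for Compact Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Guan, and Watson showed that the turn on/off inequalities describe the minimum up/down time polytope of a generator on a scenario tree. We determine how far this result extends when the tree recombines, so that decisions depend only on the current period and state. The state is a random walk with a finite step set that moves once every $g$ periods. We fix the step set, $g$, and the generator, and let the horizon grow.

If both minimum times exceed $g$, the turn on/off inequalities leave an exponential integrality gap, but the convex hull has a formulation of size linear in the number of nodes. For binomial and trinomial lattices, one new family of equations completes the description. If either minimum time is at most $g$, every linear extended formulation of the hull in the on/off and start-up variables has size exponential in the horizon. For $g=1$ and equal ramp-up and ramp-down rates, the ramping polytope has a compact formulation exactly when both minimum times are at least two and the ramp rate spans the output range. For one-dimensional walks, both size lower bounds are tight up to the constant in the exponent.

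**Key words:** stochastic unit commitment; scenario lattice; convex hull; extension complexity

## 1 Introduction

In multi-stage stochastic unit commitment, generators are switched on and off as the net load is revealed. A scenario tree has one node for each history, so it grows exponentially with the horizon. One remedy is to merge nodes that share a period and a state, and to take the same decision at all of them. The tree then becomes a *lattice*. For a binomial or trinomial walk, its size is quadratic in the horizon. Castro, Bodur, and Song [4] study this restriction for the integer variables of general multi-stage programs, and Luh et al. [11] use state-dependent dispatch in unit commitment.

The single-generator polytopes are well understood on paths and trees. For one scenario, the minimum up/down time polytope is described in [10], and with start-up variables in [15]. Start-up and shut-down output limits are added in [6]. Jiang, Guan, and Watson [8] prove that the inequalities of [15] remain sufficient on a scenario tree, and they derive ramping inequalities along each scenario. Ramping inequalities across scenarios are given in [12], and a compact extended formulation with ramping on trees is given in [13].

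Less is known when the underlying graph has cycles. The closest polyhedral results that we know concern a cyclic horizon [9] and path-closed sets in digraphs [7]. Neither covers minimum up/down times on a lattice.

In this paper, we show that the extent to which [8] generalizes is decided by comparing the minimum times with the interval $g$ between moves of the walk. For a fixed step set, $g$, and generator, our contributions are the following.

(i) If both minimum times exceed $g$, the inequalities of [8] can underestimate a nonnegative cost by an exponential factor. Nevertheless, the hull has a linear-size formulation. For binomial and trinomial lattices we give it in the original variables.

(ii) If either minimum time is at most $g$, the hull in the on/off and start-up variables needs exponentially many inequalities, even with auxiliary variables. Thus relaxing a minimum down time from $g+1$ to $g$ can change the size from linear to exponential.

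(iii) For $g=1$, equal ramp rates, and state-dependent output, every ramp rate smaller than the output range forces exponential size. We characterize the generators whose ramping polytope remains compact.

The positive results use cumulative start-up counts, as in Queyranne and Wolsey [14], and rounding with a common threshold (see, e.g., [3]). The new point is that these counts remain well defined after recombination, much like the height functions of tilings [16]. Our disjunction for general step sets resembles the one in [9]. The lower bounds follow the approach of [5] and rest on a theorem of Aboulker et al. [1] about grids.

Section 2 gives the model. Sections 3, 4, and 5 establish (i), (ii), and (iii), and Section 6 concludes. The longer proofs are in the appendices.

## 2 Notation and Formulation

Let $A\subset\mathbb Z^d$ be a finite step set with $|A|\ge2$. The lattice $G(A,g,K)$ has stages $k=0,\dots,K-1$ of $g$ periods each, so the horizon is $T=gK$. For each sum $s$ of $k$ elements of $A$, repetitions allowed, stage $k$ contains a *cell* $(k,s)$. A cell is a directed path of $g$ nodes. For $k<K-1$ and each $a\in A$, an arc joins the last node of $(k,s)$ to the first node of $(k+1,s+a)$.

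Let $N$ be the number of nodes. The binomial and trinomial lattices have $A=\{-1,1\}$ and $A=\{-1,0,1\}$. Paths are directed unless stated otherwise.

Let $L$ and $\ell$ be the minimum up and down times, and put $\mu=\min\{L,\ell\}$ and $\Lambda=\max\{L,\ell\}$. The binary variable $y_n$ is the status at node $n$. Since a node can have several parents, start-ups and shut-downs are recorded on arcs:
$$u_{mn}=(1-y_m)y_n,\qquad v_{mn}=u_{mn}+y_m-y_n .$$
Let $P$ be the set of such pairs $(y,u)$ for which no path carries a pattern $0\,1^r\,0$ with $1\le r<L$ or a pattern $1\,0^r\,1$ with $1\le r<\ell$. On a tree, this is the set studied in [8].

Write $u(\pi)$ for the sum of $u$ over the arcs of a path $\pi$. Let $Q$ be the polytope defined by
$$u_{mn}\ge0,\quad u_{mn}\ge y_n-y_m\qquad\text{for each arc }(m,n),\tag{1}$$
$$u(\pi)\le y_n\qquad\text{for each path }\pi\text{ from }m\text{ to }n\text{ with at most }L\text{ arcs},\tag{2}$$
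$$u(\pi)\le 1-y_m\qquad\text{for each path }\pi\text{ from }m\text{ to }n\text{ with at most }\ell\text{ arcs}.\tag{3}$$
Here (2) and (3) are the turn on/off inequalities. Paths with no arcs give $0\le y\le1$.

**Coordinates.** Choose a linear function $\psi$ that is injective on $A$, with maximizer $a^+$ and minimizer $a^-$. Give the nodes of cell $(k,s)$ the coordinates
$$i=\frac{\psi(s)-k\psi(a^-)}{\psi(a^+)-\psi(a^-)},\qquad j=k-i .$$
Each step adds $(\theta,1-\theta)$ for some $\theta\in[0,1]$. Only $a^+$ has $\theta=1$, and only $a^-$ has $\theta=0$.

For integers $i,j\ge0$ with $i+j<K$, the *grid cell* $[i,j]=(i+j,\,ia^++ja^-)$ has coordinates $(i,j)$. When $g=1$ we call it a *grid node*. Cell $[i',j']$ is reachable from $[i,j]$ exactly when $i'\ge i$ and $j'\ge j$. If also $i'=i$ or $j'=j$, the sequence of steps is unique.

**Extension complexity.** For a polytope $F$, let $\operatorname{xc}(F)$ be the least number of facets of a polytope that maps affinely onto $F$. It does not increase when we pass to a face or an affine image. We use two published results.

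* If polytopes are described by $m_1,\dots,m_r$ inequalities and any number of equations, the convex hull of their union has extension complexity at most $\sum_i(m_i+1)$ [2].
* Let $\Gamma_h$ be the $h\times h$ grid graph. Let $\operatorname{COR}(\Gamma_h)$ be the convex hull of the vectors $\big(X,(X_\alpha X_\beta)_{\alpha\beta\in E(\Gamma_h)}\big)$ with $X\in\{0,1\}^{V(\Gamma_h)}$. By [1, Theorem 3], there is an absolute constant $\gamma>0$ such that
$$\operatorname{xc}(\operatorname{COR}(\Gamma_h))\ge2^{\gamma h}.\tag{4}$$

Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on $A$, $g$, and the generator.

## 3 Describing the Polytope for Long Minimum Times

We first give a condition under which a point of $Q$ belongs to $\operatorname{conv}(P)$. It holds on any acyclic digraph.

**Lemma 1** *The integral points of $Q$ are exactly the points of $P$. Moreover, let $(y,u)\in Q$ satisfy $u_{mn}=\bar u_{mn}+U_n-U_m$ on every arc, where $\bar u$ is integral and $U$ is real. Then $(y,u)\in\operatorname{conv}(P)$.*

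**Proof:** **(Validity)** Take a point of $P$. It satisfies (1). If a path with at most $L$ arcs contains a start-up, the unit is on at all later nodes of the path. Hence that start-up is the only one, and (2) holds. If a path with at most $\ell$ arcs contains a start-up, the unit is off at all earlier nodes, which gives (3).

Conversely, take an integral point of $Q$. Constraints (1)–(3) on single arcs force $u_{mn}=(1-y_m)y_n$. A path carrying a forbidden pattern would violate (2) or (3).

**(Rounding)** Put $W=U-y$. Constraints (1)–(3) become
$$U_m-U_n\le\bar u_{mn},\quad W_m-W_n\le\bar u_{mn},\quad W_n-U_m\le-\bar u(\pi),\quad U_n-W_m\le1-\bar u(\pi).$$
Each bounds a difference by an integer. Therefore each remains true for $U^\theta=\lfloor U+\theta\rfloor$ and $W^\theta=\lfloor W+\theta\rfloor$, where $\theta\in[0,1)$. The point
$$y^\theta=U^\theta-W^\theta,\qquad u^\theta_{mn}=\bar u_{mn}+U^\theta_n-U^\theta_m$$
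is thus integral and in $Q$, so it lies in $P$. Its average over uniform $\theta$ is $(y,u)$. ■

On a tree we can always take $\bar u=0$ and let $U_n$ be the sum of $u$ from the root to $n$. This recovers the convex hull result of [8]. On a lattice, that sum may depend on the path.

A *diamond* is a pair of paths $\pi,\pi'$ from the last node of one cell to the first node of one cell two stages later. Each has $g+1$ arcs.

**Proposition 1** *If $\mu>g$, the equations*
$$u(\pi)=u(\pi')\qquad\text{for each diamond }(\pi,\pi')\tag{5}$$
*are valid for $\operatorname{conv}(P)$.*

**Proof:** Two switches on a path with $g+1$ arcs would enclose a run of length at most $g<\mu$. So each path of a diamond from $m$ to $n$ has at most one switch, and both sides of (5) equal $(1-y_m)y_n$. ■

Without these equations, the relaxation can be exponentially weak.

**Proposition 2** *Let $\mu>g$ and $K=2k+1\ge3$. There are a scenario path $\pi$ and a node $b$ such that the cost $1-y_b+\sum_{n\in\pi}y_n$ has minimum $1$ over $P$ and minimum at most $(T+1)e^{-k/(4\Lambda)}$ over $Q$.*

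**Proof:** See Appendix A.1. ■

When copied to the unmerged tree, every point of $Q$ lies in the hull of the tree's schedules, by Lemma 1. Hence no inequality valid for the tree polytope reduces this gap.

Call $A$ *simple* if it is affinely independent or a product of intervals of integers. The binomial and trinomial step sets are simple.

**Theorem 1** *Let $\mu>g$.*

*(i) If $A$ is simple, then $\operatorname{conv}(P)$ is described by (1)–(3) and (5).*

*(ii) For every $A$, we have $\operatorname{xc}(\operatorname{conv}(P))=O(N)$.*

**Proof:** We show that (5) supplies the vector $U$ required by Lemma 1. For general $A$, we first fix the start-ups in a bounded number of initial stages. The details are in Appendix A.2. ■

## 4 Bounding the Formulation Size for Short Minimum Times

In this section, we show that the condition $\mu>g$ cannot be weakened for any step set. Our constructions repeatedly set inequalities that are valid on the current face to equality. They end with the following lemma.

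**Lemma 2** *Let $\operatorname{conv}(S)$ be a polytope. Let $X_\alpha$, for $\alpha\in V(\Gamma_h)$, and $z_e,z'_e$, for $e\in E(\Gamma_h)$, be affine functions. Fix a sign $\varepsilon\in\{-1,1\}$ and an orientation of each edge. Suppose that every point of $S$ has $X$ binary and satisfies*
$$\varepsilon z_e\le\varepsilon X_\alpha X_\beta,\qquad \varepsilon z'_e\le\varepsilon(1-X_\alpha)X_\beta\qquad\text{for each }e=(\alpha,\beta).\tag{6}$$
*Suppose also that every binary $X$ is attained by a point of $S$ with equality throughout (6). Then $\operatorname{xc}(\operatorname{conv}(S))\ge2^{\gamma h}$.*

**Proof:** The linear inequalities $\varepsilon(z_e+z'_e)\le\varepsilon X_\beta$ are valid. A point of $S$ makes all of them tight exactly when it makes (6) tight. Hence $(X,z)$ maps the face that they define onto $\operatorname{COR}(\Gamma_h)$, and (4) applies. ■

**Theorem 2** *Let $\mu\le g$ and $\lambda=\lceil\Lambda/g\rceil$. For every $A$,*
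$$\operatorname{xc}(\operatorname{conv}(P))\ge2^{\gamma\lfloor K/(28\lambda)\rfloor}.$$
*If $g=1$ and $\Lambda\ge2$, the same bound holds for the projection of $\operatorname{conv}(P)$ onto $y$.*

**Proof:** The affine map $(y,u)\mapsto(1-y,v)$ exchanges $L$ and $\ell$, so assume $\ell\le L$. Set $u=v=0$ on all arcs inside cells. On this face each cell has a single status. An off-run of one cell is long enough because $\ell\le g$. An on-run of $r$ cells is long enough exactly when $r\ge\lambda$. So it suffices to treat $g=1$, $\ell=1$, and $L=\lambda$.

If $\lambda=1$, every binary $y$ is feasible, and $y_my_n=y_n-u_{mn}$. The grid nodes $[i,j]$ with $0\le i,j<\lceil K/2\rceil$ give a projection onto $\operatorname{COR}(\Gamma_{\lceil K/2\rceil})$.

If $\lambda\ge2$, Appendix B constructs a face that satisfies Lemma 2, using only the variables $y$. ■

The second statement shows that, for $g=1$ and $\Lambda\ge2$, the obstruction is present even without start-up costs.

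## 5 Classifying the Ramping Polytope

We now add an output $x_n$ at each node and assume $g=1$. Let $0<\underline Q<\bar Q$ be the output limits and $V>0$ the common ramp-up and ramp-down rate. Let $\bar V,\bar B\in[\underline Q,\bar Q]$ be the start-up and shut-down limits.

Let $Y$ be the set of points $(y,u,x)$ such that $(y,u)\in P$, $\underline Qy\le x\le\bar Qy$, and each arc $(m,n)$ satisfies
$$|x_n-x_m|\le V\ \text{ if }y_m=y_n=1,\qquad x_n\le\bar V\ \text{ if }u_{mn}=1,\qquad x_m\le\bar B\ \text{ if }v_{mn}=1 .$$
These are the ramping constraints of [8], imposed along every scenario.

**Theorem 3** *Let $g=1$.*

*(i) If $\mu\ge2$ and $V\ge\bar Q-\underline Q$, then $\operatorname{xc}(\operatorname{conv}(Y))=O(N)$. If $A$ is also simple, then $\operatorname{conv}(Y)$ is described by (1)–(3), (5), and*
$$\underline Qy_n\le x_n\le\bar Qy_n-(\bar Q-\bar V)u_{mn}-(\bar Q-\bar B)v_{nk}\tag{7}$$
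*for each node $n$, parent $m$, and child $k$. A term is omitted when $n$ has no parent or no child.*

*(ii) In all other cases, $\operatorname{xc}(\operatorname{conv}(Y))\ge2^{\Omega(K)}$.*

**Proof:** Part (i) follows from the rounding in Lemma 1, as shown in Appendix C.1. On a single scenario, (7) is the inequality of [6].

For (ii), every point of $P$ extends to $Y$ with $x=\underline Qy$. Hence Theorem 2 settles the case $\mu=1$. The case $\mu\ge2$ and $V<\bar Q-\underline Q$ is proved in Appendix C.2. ■

Finally, both lower bounds have the right order in the exponent for one-dimensional walks.

**Proposition 3** *If $d=1$, then $\operatorname{conv}(P)$ and, for $g=1$, $\operatorname{conv}(Y)$ have extension complexity $2^{O(K)}$.*

**Proof:** For fixed $y$, the outputs are subject only to bounds and to differences of at most $V$. So at an extreme point each nonzero output lies in the finite set $(\{\underline Q,\bar Q,\bar V,\bar B\}+V\mathbb Z)\cap[\underline Q,\bar Q]$.

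Each period has $O(K)$ nodes, and every constraint involves at most $\Lambda+1$ consecutive periods. Form a layered network whose states record all statuses and outputs in such a window. It has $2^{O(K)}$ arcs, and its source–sink paths are the feasible schedules with these output values. Its unit flow polytope projects onto $\operatorname{conv}(Y)$. For $P$, omit the outputs. ■

## 6 Conclusions

For a fixed generator on a random-walk lattice, the convex hull result of [8] has a compact counterpart exactly when $\min\{L,\ell\}>g$. For one-dimensional walks, the extension complexity is $O(T^2)$ above this threshold and $2^{\Theta(T)}$ otherwise. For $g=1$ and equal ramp rates, a ramp rate below the output range also forces exponential size.

These bounds concern exact linear formulations of state-dependent decisions. They do not cover approximate formulations, or policies that also observe the generator's past. Unequal ramp rates, ramping with $g>1$, and the correct exponent for $d\ge2$ are left open.

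## Appendix A Proofs for Long Minimum Times

### A.1 Proof of Proposition 2

**Proof:** Let $\pi$ pass through the cells $[0,0],[0,1],[1,1],[1,2],\dots,[k,k]$. Let $\pi'$ go straight from $[0,0]$ to $[k,0]$ and then straight to $[k,k]$. Let $b$ be a node of $[k,0]$.

**(Integer optimum)** The path $\pi'$ arises from $\pi$ by swapping consecutive steps, so (5) gives $u(\pi')=u(\pi)$ on $P$. Hence
$$y_b\le y_{\rm root}+u(\pi')=y_{\rm root}+u(\pi)\le\sum_{n\in\pi}y_n .$$
The cost is therefore at least $1$, and $y=0$ attains this value.

**(Fractional point)** Let $f(z)=1/(1+e^{-z/(2\Lambda)})$. At a node with coordinates $(i,j)$, set $y_n=f(i-j-k/2)$. On each arc, set $u_{mn}=\max\{y_n-y_m,0\}$.

We have $f'=f(1-f)/(2\Lambda)$, so $\ln f$ and $\ln(1-f)$ are Lipschitz with constant $1/(2\Lambda)$. The argument of $f$ changes by at most $1$ along an arc. Consider a path with at most $\Lambda$ arcs and any node $n$ on it. Over the range of arguments spanned by the path,
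$$f'\le\frac{e^{1/2}}{2\Lambda}\min\{y_n,1-y_n\}.$$
Since $e^{1/2}<2$, the sum of $u$ on the path is at most $\min\{y_n,1-y_n\}$. Thus $(y,u)\in Q$.

Finally, $i-j\le0$ on $\pi$ and $i-j=k$ at $b$. So $1-y_b$ and each of the $T$ values $y_n$ on $\pi$ are at most $e^{-k/(4\Lambda)}$. ■

### A.2 Proof of Theorem 1

**Proof:** Let $w$ be an arc vector satisfying (5). A word $\omega$ of fewer than $K$ steps determines a path from the root to the first node of a cell. Write $w(\omega)$ for the sum of $w$ on this path. By (5), $w(\omega)$ is unchanged when two consecutive letters are replaced by two letters with the same sum.

Suppose that $w(\omega)$ depends only on the length and the sum of $\omega$. Then all paths from the root to a node $n$ have the same weight $U_n$, and $w_{mn}=U_n-U_m$. We establish this property in each case.

**(Part (i))** If $A$ is affinely independent, words with the same length and sum are permutations of one another. Swaps of consecutive letters connect them.

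If $A$ is a product of intervals, we can work in one coordinate at a time. There we may swap consecutive entries, and we may replace $(a,b)$ by $(a+1,b-1)$ when $b\ge a+2$. The second operation lowers the sum of squares. We therefore reach a nondecreasing word whose entries differ by at most one. This word is determined by its length and sum.

Now take $w=u$ for a point of $Q$ satisfying (5). Lemma 1 with $\bar u=0$ puts the point in $\operatorname{conv}(P)$. The reverse inclusion follows from Lemma 1 and Proposition 1.

**(Part (ii))** By swaps, $w(\omega)$ depends only on the vector $p\in\mathbb Z_+^A$ of letter counts. Call $(p,q)$ a *relation* if $p$ and $q$ give the same length and sum. By Dickson's lemma, there are finitely many componentwise minimal nonzero relations. Let $k_0$ be their largest length. The difference of two comparable relations is a relation, so every relation is a sum of minimal ones.

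For a relation $(p,q)$ and $r\in\mathbb Z_+^A$ with total length less than $K$,
$$w(p+r)-w(q+r)=w(p)-w(q),$$
because both paths can be continued along the same arcs. Suppose that $w$ vanishes on the set $E_0$ of arcs within stages $0,\dots,k_0$. Exchanging one minimal relation at a time gives $w(p)=w(q)$ for every relation of length less than $K$.

For each restriction to $E_0$ of a start-up vector of $P$, choose one start-up vector $\bar u$ of $P$ with that restriction. There are at most $2^{|E_0|}$ choices, a number bounded independently of $K$. Let $Q_{\bar u}$ be the set of points of $Q$ that satisfy (5) and have $u=\bar u$ on $E_0$.

Taking $w=u-\bar u$ and applying Lemma 1 gives $Q_{\bar u}\subseteq\operatorname{conv}(P)$. These polytopes cover $P$. Each has $O(N)$ inequalities, because a bounded number of paths with at most $\Lambda$ arcs start at each node. The bound of [2] completes the proof. ■

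## Appendix B Proofs for Short Minimum Times

We complete the proof of Theorem 2 for $g=1$, $\ell=1$, and $L=\lambda\ge2$. Put $f=1-y$. A schedule is feasible exactly when every path with at most $\lambda$ arcs whose ends are off is off throughout. We identify grid nodes with their coordinates and measure distance by $|i-i'|+|j-j'|$.

**(Layout)** Let $h=\lfloor K/(28\lambda)\rfloor$, which we may assume is positive. Define *terminals*
$$t(p,q)=(4h,4h)+p\,(6\lambda,-2)+q\,(-2,6\lambda),\qquad 0\le p,q<2h .$$
A horizontal *link* from $t=t(p,q)$ to $t'=t(p+1,q)$ consists of the nodes $t+(a\lambda,b)$, with the following heights $b$ in each column $a$.

| Type | $a=0,1$ | $a=2$ | $a=3$ | $a=4$ | $a=5,6$ |
|---|---|---|---|---|---|
| product or negation | $0$ | $0,-1,-2$ | $-2$ | $-2$ | $-2$ |
| copy | $0$ | $0,-1,-2$ | $-1$ | $0,-1,-2$ | $-2$ |

A vertical link from $t(p,q)$ to $t(p,q+1)$ is obtained by exchanging the two coordinates of each offset. All coordinates lie in $[0,14\lambda h)$, so these nodes exist.

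A vertex $\alpha=(p,q)$ of $\Gamma_h$, with $0\le p,q<h$, owns the four terminals with indices in $\{2p,2p+1\}\times\{2q,2q+1\}$. We place the following links:

* copy links from $t(2p,2q)$ to $t(2p+1,2q)$ and to $t(2p,2q+1)$;
* a negation link from $t(2p+1,2q)$ to $t(2p+1,2q+1)$;
* product links between all neighboring terminals with different owners.

We fix $f=0$ at every node that is on no link.

**Claim** *Two link nodes at distance at most $\lambda$ lie on a common link.*

**Proof of claim:** Assign columns $a\le3$ of each link to its first terminal and the other columns to its second. Relative to its terminal, a nonterminal node of a horizontal link has offset $(a\lambda,b)$ with $1\le|a|\le3$ and $|b|\le2$. Moreover, $b=0$ if $|a|=1$. Vertical links have offsets $(b',a'\lambda)$ with the same properties. Take two nodes that share no link.

1. Suppose they have the same terminal. On opposite links, their distance is at least $2\lambda$. On perpendicular links, it is $|a\lambda-b'|+|a'\lambda-b|$. This is at least $2\lambda$ if $|a|=1$ or $|a'|=1$, and at least $4\lambda-4$ otherwise.
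2. Suppose their terminals are neighbors, say $t$ and $t'=t+(6\lambda,-2)$. Measure first coordinates from $t$. The node assigned to $t$ has coordinate at most $3\lambda$, and at most $2$ unless it is on the link from $t$ to $t'$. The other has coordinate at least $3\lambda$, and at least $6\lambda-2$ unless it is on that link. Their distance is at least $3\lambda-2$.
3. Otherwise, the terminals are at distance at least $2(6\lambda-2)$. Each node is within $3\lambda+2$ of its terminal, so the nodes are at distance at least $6\lambda-8$.

Each bound exceeds $\lambda$ because $\lambda\ge2$. ■

**(Constraints)** A path between two grid nodes has as many arcs as their distance. By the claim, only two kinds of constraint remain.

(a) Two nodes of a link at the same height in consecutive columns are joined by a path whose interior is fixed on. They satisfy $f_n+f_{n'}\le1$.

(b) In a column of three nodes, the only path between the outer nodes passes through the middle one. Hence $f_{\rm middle}\ge f_{\rm top}f_{\rm bottom}$.

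Set all inequalities (a) to equality. Write $f(a,b)$ for the value in column $a$ and height $b$ of a link from $t$ to $t'$.

* On a product link, $f(2,0)=f_t$ and $f(2,-2)=f_{t'}$. The one remaining condition is $f(2,-1)\ge f_tf_{t'}$.
* On a negation link, we also fix $f(2,-1)=0$. Then $f_t+f_{t'}\le1$ is valid, and we set it to equality.
* On a copy link, we fix $f(2,-2)=f(4,0)=1$. These two nodes occur in no constraint (a). Now (b) reads $f(2,-1)\ge f(2,0)$ and $f(4,-1)\ge f(4,-2)$, and we set both to equality. This gives
$$f_t=f(2,0)=f(2,-1)=f(4,-1)=f(4,-2)=f_{t'} .$$

**(Projection)** On the resulting face, three terminals of $\alpha=(p,q)$ have a common value $X_\alpha$, and $t(2p+1,2q+1)$ has the value $1-X_\alpha$. Every binary $X$ is possible. It determines all values except those at the middle nodes of product links, which are subject only to their lower bounds.

Let $e=(\alpha,\beta)$ with $\beta=(p+1,q)$ or $\beta=(p,q+1)$. Exactly two product links join $\alpha$ to $\beta$. Their middle values satisfy
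$$z_e\ge X_\alpha X_\beta,\qquad z'_e\ge(1-X_\alpha)X_\beta ,$$
and equality can hold on all edges at once. Lemma 2 with $\varepsilon=-1$ gives the bound $2^{\gamma h}$. Only $y$ was used, so the bound holds for the projection onto $y$, and hence for $\operatorname{conv}(P)$. ■

## Appendix C Proofs for the Ramping Polytope

### C.1 Proof of Theorem 3(i)

**Proof:** Define
$$C_n(y,u)=\bar Qy_n-(\bar Q-\bar V)\max_mu_{mn}-(\bar Q-\bar B)\max_kv_{nk},$$
where an empty maximum is zero. Since $L\ge2$, no node has both an incoming start-up and an outgoing shut-down. Since $V\ge\bar Q-\underline Q$, the ramp rate is redundant. So for $(y,u)\in P$, the feasible outputs are exactly those with $\underline Qy_n\le x_n\le C_n(y,u)$ for all $n$. This is (7).

Now let $(y,u)$ satisfy the hypothesis of Lemma 1, and let $x$ satisfy (7). We have $u_{mn}=\bar u_{mn}+U_n-U_m$ and $v_{nk}=\bar u_{nk}+W_k-W_n$. Thus each comparison $u_{mn}\ge u_{m'n}$ or $v_{nk}\ge v_{nk'}$ bounds a difference by an integer, and rounding preserves it. The maximizing arcs in $C_n$ remain maximizers for every $\theta$. Hence $C_n(y^\theta,u^\theta)$ averages to $C_n(y,u)$.

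Write $x_n=(1-\eta_n)\underline Qy_n+\eta_nC_n(y,u)$ with $\eta_n\in[0,1]$. Define $x^\theta_n$ from $(y^\theta,u^\theta)$ by the same formula. The points $(y^\theta,u^\theta,x^\theta)$ lie in $Y$ and average to $(y,u,x)$. Both assertions follow by adding (7) to the polytopes used in Appendix A.2. ■

### C.2 Proof of Theorem 3(ii) for $\mu\ge2$ and $V<\bar Q-\underline Q$

**Proof:** Let $\rho=\lceil(\bar Q-\underline Q)/V\rceil\ge2$. Let $M$ be the least odd integer with $M\ge\max\{\Lambda,2\rho+1\}$. Let $h=\lfloor K/(24M)\rfloor$, which we may assume is positive. We prove the bound $2^{\gamma h}$.

**(Blocks)** For integers $I,J\ge0$, a *block* consists of all nodes with $\lfloor i/M\rfloor=I$ and $\lfloor j/M\rfloor=J$. Label it $(\tau,\delta)=(I+J,I-J)$. Blocks with $\tau\le24h-2$ contain all their $M^2$ grid nodes. Within each of these blocks, set $u=v=0$ on arcs between grid nodes, so that the grid nodes share a status.

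Let $3r$ be the multiple of three nearest to $\tau$. Put $\sigma=0$ if the status of the block is $r\bmod2$, and $\sigma=1$ otherwise. This is an affine function of $y$. Fix $\sigma=0$ whenever $\tau$ is a multiple of three.

On the other blocks, define a graph $\mathcal H$ with edges
$$(3r+1,\delta)\sim(3r+2,\delta\pm1),\qquad(3r-1,\delta)\sim(3r+1,\delta).$$
Let $\langle r,\delta\rangle$ denote whichever of $(3r-2,\delta)$ and $(3r-1,\delta)$ has two entries of equal parity. In this notation, $\mathcal H$ has the edges $\langle r,\delta\rangle\sim\langle r,\delta+1\rangle$, and the edges $\langle r,\delta\rangle\sim\langle r+1,\delta\rangle$ for odd $r+\delta$.

**(Layout)** Represent the vertex $(\alpha_1,\alpha_2)$ of $\Gamma_h$, with $0\le\alpha_1,\alpha_2<h$, by $(q,c)=(2h+\alpha_1+\alpha_2,\ \alpha_1-\alpha_2)$. Select for it the eight blocks
$$\mathcal B_\alpha=\{\langle2q,\delta\rangle,\langle2q+1,\delta\rangle:4c\le\delta\le4c+2\}\cup\{\langle2q+2,4c\rangle,\langle2q+2,4c+2\rangle\}.$$
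They induce a tree in $\mathcal H$. Distinct trees are not adjacent. Indeed, trees with different $c$ are separated by a column $\delta\equiv3\pmod4$, and trees with equal $c$ have values of $q$ that differ by at least two.

Each edge $e=(\alpha,\beta)$ of $\Gamma_h$ goes from $(q,c)$ to $(q+1,c+\eta)$, with $\eta=\pm1$. Put $\delta=4c+1+\eta$, which is even, and define
$$a_e=\langle2q+1,\delta\rangle,\quad a'_e=\langle2q+2,\delta\rangle,\quad p_e=\langle2q+2,\delta+\eta\rangle,\quad b_e=\langle2q+2,\delta+2\eta\rangle .$$
Then $a_e,a'_e\in\mathcal B_\alpha$ and $b_e\in\mathcal B_\beta$. Select $p_e$ as well. Its only selected neighbors are $a'_e$ and $b_e$. Fix $\sigma=0$ on all unselected blocks with $\tau\le24h-2$.

The block $m_e=(6q+3,\delta+\eta)$ is fixed on. The blocks $a_e,m_e,b_e$ are consecutive in the $I$ direction if $\eta=1$, and in the $J$ direction if $\eta=-1$. These triples are disjoint for distinct edges. Every block used here or in the next step has $|\delta|\le4h$ and $12h-3\le\tau\le24h-2$, so it contains all its grid nodes.

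**(Feasible statuses)** We show that the feasible values of $\sigma$ on the selected blocks are exactly the incidence vectors of stable sets of $\mathcal H$.

Three blocks $(\tau,\delta),(\tau+1,\delta\pm1),(\tau+2,\delta)$ are visited by a two-arc path of grid nodes around their common corner. Since $\mu\ge2$, their statuses cannot alternate. Apply this with $\tau=3r$ and with $\tau=3r-1$. It gives $\sigma+\sigma'\le1$ on the two kinds of edge of $\mathcal H$.

Conversely, take a stable set, and put $\sigma=0$ on every other block. Give block $(\tau,\delta)$ the height $H=r+(\tau-3r)\sigma$, where $3r$ is nearest to $\tau$. Give all its nodes the status $H\bmod2$. The first kind of edge ensures that $H$ is nondecreasing in $I$ and $J$. The second ensures that $H$ grows by at most one when $I$ and $J$ both grow by one. On a path with at most $M$ arcs, each of $I$ and $J$ grows by at most one. Such a path therefore has at most one switch. Since $M\ge\Lambda$, the schedule is feasible.

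Now set $\sigma+\sigma'=1$ on all edges inside each tree $\mathcal B_\alpha$. Let $X_\alpha$ be the common value of $\sigma$ on its blocks $\langle r,\delta\rangle$ with odd $r+\delta$. Every binary $X$ is possible. Since $\sigma(a'_e)=1-X_\alpha$ and $\sigma(b_e)=1-X_\beta$, the only remaining conditions on the selected blocks are
$$z_e:=\sigma(p_e)\le X_\alpha X_\beta.\tag{8}$$
The status of $a_e$ is $1-X_\alpha$, and the status of $b_e$ is $X_\beta$.

**(Ramping)** Suppose $\eta=1$ and $m_e$ has indices $I,J$. The *wire* of $e$ is the path
$$n_r=[IM-1+r,\ JM+(M-1)/2],\qquad r=0,\dots,M+1 .$$
For $\eta=-1$, exchange the roles of the coordinates. The end $n_0$ is in $a_e$, the end $n_{M+1}$ is in $b_e$, and the other nodes are in $m_e$. Both ends have even index.

Let $n$ and $n'$ be consecutive wire nodes of even and odd index, respectively. Since $n'$ is on, the inequality
$$x_n-x_{n'}\le Vy_n-\underline Q(1-y_n)\tag{9}$$
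is valid. Set all these inequalities to equality. The odd nodes of the wire then share an output $\xi_e\in[\underline Q,\bar Q-V]$, and $\xi_e=\underline Q$ if either end is off. Therefore
$$z'_e:=\frac{\xi_e-\underline Q}{\bar Q-\underline Q-V}\le(1-X_\alpha)X_\beta.\tag{10}$$

**(Attainment)** Given a binary $X$, take the schedule constructed above with equality in (8). Let $D_e$ be the set of even nodes of wire $e$ that are on. Let $\hat x_e=\bar Q$ if both ends are on, and $\hat x_e=\underline Q+V$ otherwise. With $\operatorname{dist}$ denoting undirected distance in the lattice, set
$$x_n=y_n\max\Big\{\underline Q,\ \max_e\big(\hat x_e-V\operatorname{dist}(n,D_e)\big)\Big\}.$$
The output limits hold, and adjacent on-nodes differ by at most $V$.

Suppose the term of $e$ exceeds $\underline Q$ at $n$. We claim that $n$ and all its neighbors are on and lie in $a_e\cup m_e\cup b_e$. Recall that each coordinate changes by at most one along an arc.

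1. If both ends are on, then $\operatorname{dist}(n,D_e)<\rho$. So $n$ and its neighbors are within distance $\rho$ of the wire. Since $M\ge2\rho+1$, they lie in the three blocks, all of which are on.
2. Otherwise, $n\in D_e$. An interior even node has all its neighbors in $m_e$. An end that is on has all its neighbors in its own block or in $m_e$.

Hence every on-node next to an off-node has output $\underline Q$, and the start-up and shut-down limits hold. Since the triples are disjoint, only the term of $e$ matters on wire $e$. Its even on-nodes have output $\hat x_e$, and its odd nodes have output $\hat x_e-V$. This gives equality in (9) and (10).

Lemma 2 with $\varepsilon=1$, applied to (8) and (10), yields $\operatorname{xc}(\operatorname{conv}(Y))\ge2^{\gamma\lfloor K/(24M)\rfloor}$. ■
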